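\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\head}[1]{\par\vspace{0.1cm}\noindent\textbf{#1}:}
\newcommand{\gap}{\par\vspace{0.1cm}}

\begin{document}
\title{Limits of the VCG Index for Market Power\\ in Convex Hull Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Wu measure market power under convex hull pricing by equating the best profit from misreporting variable costs with the VCG rent. We determine how far the rent can exceed that profit in their single-period model. With equal capacities, the worst ratio is $2$ for one generator and $1+H_k$ for a coalition of $k$, where $H_k$ is the harmonic number, so the identity already fails there. For one generator in a pool of $n$ generators with $d\ge2$ distinct capacities, the worst ratio is $(1+o(1))(d-1)\ln(n/\sqrt d)$ as $n\to\infty$. It reaches $(\frac12+o(1))n\ln n$ even when the capacities are arbitrarily close to equal. In a meshed DC network, it can approach $2^{n-2}$ with exactly equal capacities. The extreme examples use finely tuned data.
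\end{abstract}

\section{Introduction}

When generators have start up costs, a uniform electricity price may fail to support the cheapest dispatch. Convex hull pricing (CHP) compensates the generators for lost opportunities and selects the price that makes this uplift smallest \cite{HoganRing,Gribik}. Bidders can still behave strategically \cite{SunWu,SunGuWu,Byers}, so a market monitor needs to estimate what they could gain. Sun and Wu \cite{SunWu} give an attractive answer for equal capacities: the best profit from misreporting a variable cost equals the Vickrey--Clarke--Groves (VCG) rent, which takes only two dispatch runs to compute. They leave unequal capacities and network constraints open.

However, a generator that raises its variable cost loses output step by step, and a single bid may capture little of its rent. We find the worst ratio of rent to profit exactly for equal capacities, and asymptotically for one generator in a pool with any larger number of distinct capacities. An arbitrarily small spread in capacities raises this ratio from $2$ to about $\frac12n\ln n$, whereas without start up costs it never exceeds $n-1$. Line limits can make it exponential.

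Our analysis builds on two lines of work. The first compares a single price with the full surplus. The tight factor is $H_k$ for $k$ indivisible items \cite{Briest} (see also \cite{Balcan}), and it is the number of actions for linear contracts \cite{Dutting}. Lemma 1 and our examples without start up costs adapt those arguments. The second concerns geometrically decreasing sequences of subset sums of $n$ real numbers. Their maximal length is about $\frac12n\log_2n$, by a lemma of Goemans and a Fourier construction of Goldmann \cite{Radzik,GGJ}; related ideas appear in coin weighing \cite{ErdosRenyi,Lindstrom}. Such a sequence need not consist of optimal solutions to any problem. Our main step makes a refined sequence the optimal responses of one dispatch problem, with equal revenue at all steps, no gain from underbidding, and too few auxiliary generators to affect the leading constant.

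Section \ref{sec:2} sets up the market. Section \ref{sec:3} studies strategic bids and settles the case of equal capacities. Section \ref{sec:4} treats unequal capacities and networks, and Section \ref{sec:5} concludes. The proofs are collected in the Appendix.

\section{Convex Hull Pricing: The Model}
\label{sec:2}
We use the single-period pool of \cite{SunWu}, but let the capacities differ. Generator $j$ has capacity $G_j>0$ and cost
\begin{equation}
f_j(g_j)=s_j\cdot I(g_j>0)+v_j\cdot g_j,\qquad s_j,v_j\ge0 .
\end{equation}
For a load $y>0$, the least system cost is
\begin{equation}
\begin{aligned}
c(y)\coloneqq\min_{\mathbf g}\ &\sum\nolimits_j f_j(g_j)\\
\text{s.t. }&\sum\nolimits_j g_j=y,\quad 0\le g_j\le G_j .
\end{aligned}
\label{eq:dispatch}
\end{equation}
Let $c^A(y)$ be the least cost when a set $A$ of generators is excluded. We always assume that the others can serve the load. The \emph{VCG rent} of $A$ is
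\begin{equation}
V_A\coloneqq c^A(y)-c(y).
\end{equation}

As in \cite{SunWu}, capacities and start up costs are reported truthfully. A reported variable cost $\tilde v_j\in\mathbb R$ defines a bid cost $\tilde f_j$ and an average bid $\tilde a_j=\tilde f_j(G_j)/G_j$. The operator selects a dispatch $\tilde{\mathbf g}$ of least bid cost; our results hold for every tie-breaking rule. The convex hull price is \cite[Lemma 1]{SunWu}
\begin{equation}
p=\min\Big\{p'\ \Big|\ \sum\nolimits_{j:\,\tilde a_j\le p'}G_j\ge y\Big\}.
\label{eq:price}
\end{equation}
The uplift raises each generator's profit, evaluated at its bid, to the best value $G_j(p-\tilde a_j)^+$ available at this price. Its true profit is therefore
\begin{equation}
\tilde P_j=G_j(p-\tilde a_j)^++(\tilde v_j-v_j)\,\tilde g_j .
\label{eq:profit}
\end{equation}
We will use two standard observations.

\head{Fact 1} 1) The costs are concave, so some optimal dispatch is a vertex of the feasible set. At a vertex of (\ref{eq:dispatch}), at most one generator is neither idle nor fully loaded.

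2) If all $s_j=0$, every optimal dispatch fully loads the generators with $\tilde v_j<p$ and idles those with $\tilde v_j>p$. Hence $\tilde P_j=(p-v_j)\tilde g_j$.

\section{Strategic Bidding Analysis}
\label{sec:3}
Suppose that the members of $A$ coordinate their bids with full information, while the others bid truthfully. Let $\Pi_A$ be the supremum of $\sum_{i\in A}\tilde P_i$, and let $P_A$ be its value under truthful bids. We write $V_i,\Pi_i,P_i$ when $A=\{i\}$. The market power of $A$ is
\begin{equation}
M(A)\coloneqq\Pi_A-P_A .
\end{equation}
We call $V_A-P_A$ the \emph{VCG index}. For equal capacities, \cite{SunWu} asserts that it equals $M(A)$, for single generators in its Theorem 1 and for pairs in its Section IV.

\head{Example} Take three generators with capacity $2$, no start up costs, and variable costs $0,1,2$. Let $y=3$. The first generator has $V_1=4-1=3$ and $P_1=2$. It sells at most $2$ units at price $1$, and at most $1$ unit at a price in $(1,2]$. No other price can occur. Thus its market power is $0$, while its VCG index is $1$.
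\gap

The argument in \cite{SunWu} compares full output with shutting the generator down. In this example, the operator switches to partial output before that comparison becomes binding.

To account for the intermediate outputs, consider a finite set $Q$ of numbers $q_1>\dots>q_N>0$, put $q_{N+1}=0$, and define
\begin{equation}
h(Q)\coloneqq\sum_{l=1}^N\Big(1-\frac{q_{l+1}}{q_l}\Big)
=\int_0^{q_1}\!\!\frac{dz}{\min\{q\in Q\mid q\ge z\}} .
\label{eq:h}
\end{equation}
The sum shows that $h(Q)\le|Q|$. The integral shows that enlarging $Q$ cannot decrease $h(Q)$.

\head{Lemma 1} Let $Q_A$ be the set of positive values of $\sum_{i\in A}g_i$ at the vertices of the feasible set. Then $V_A\le h(Q_A)\,\Pi_A$.
\gap

Equal capacities permit few output levels, which leads to a sharp replacement for the identity. Let $H_k=\sum_{j=1}^k1/j$.

\head{Theorem 1} In a pool with equal capacities, every coalition $A$ of $k$ generators satisfies
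\begin{equation}
\Pi_A\le V_A\le(1+H_k)\,\Pi_A .
\end{equation}
For every $k$, the ratio $V_A/\Pi_A$ approaches $1+H_k$ in pools with $2k+1$ generators, no start up costs, and $M(A)=0$.

\head{Remark} A generator that may also misreport $s_i$ can earn almost $V_i$ by adding slightly less than $V_i$ to it, since the operator will still start it. Our proof of $\Pi_A\le V_A$ covers such bids too. The identity of \cite{SunWu} is therefore correct for one generator with equal capacities and this larger bid space.

\section{Limits of the Market Power Index}
\label{sec:4}
Let $R(n,d)$ be the supremum of $V_i/\Pi_i$ over generators with $V_i>0$, in pools with at most $n$ generators and at most $d$ distinct capacities. Theorem 1 gives $R(n,1)=2$ for $n\ge3$. Our main result covers every other $d$.

\head{Theorem 2} 1) As $n\to\infty$, uniformly in $2\le d\le n$,
\begin{equation}
R(n,d)=(1+o(1))\,(d-1)\ln\frac{n}{\sqrt d}.
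\label{eq:main}
\end{equation}
In particular, $R(n,n)=(\frac12+o(1))\,n\ln n$.

2) If $d\ge(\ln n)^7$, then for every $\epsilon>0$, (\ref{eq:main}) remains true when all capacities must lie in $[1-\epsilon,1+\epsilon]$.

3) If all start up costs are zero, the supremum for $d=n$ is exactly $n-1$.
\gap

Without start up costs, the rivals enter one at a time as a generator raises its bid. With them, the operator can exchange whole groups of rivals, and the leftover demand can pass through many more scales. This accounts for the extra factor $\frac12\ln n$ when $d=n$.

Next, we add the line limits of a lossless DC network to (\ref{eq:dispatch}). The convex hull prices are then optimal multipliers of the nodal balance constraints in the linear program with costs $\tilde a_jg_j$ \cite{Gribik,Hua}. Eq. (\ref{eq:profit}) holds with the price at the generator's bus. The next result holds for any choice of these multipliers.

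\head{Theorem 3} With $n$ generators and $L$ limited lines, $V_i\le4^{n+L}\,\Pi_i$. For every $n\ge3$, there are networks with equal generator capacities and $L=n-2$ in which $V_i/\Pi_i$ is arbitrarily close to $2^{n-2}$.

\head{Remark} All the examples for Theorems 2 and 3 have $P_i=0$, so the VCG index overstates the market power itself by the stated factors. They do rely on precise data. If the capacities and the load of a pool are multiples of $\Delta$, Lemma 1 gives $V_i\le H_{G_i/\Delta}\,\Pi_i$.

\section{Concluding Remarks}
\label{sec:5}
When only variable costs can be misreported, the VCG rent is within a factor $2$ of a generator's best profit in a pool with equal capacities. No constant factor survives a second capacity value or general line limits. We have not bounded how far the profit can exceed the rent in those settings, and the exact exponential rate for networks remains open.

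\section*{Appendix}

\subsection{Proof of Lemma 1}
Let $\phi(t)$ be the least bid cost when each $i\in A$ bids $v_i+t$. By concavity of the costs, $\phi$ is the minimum of finitely many affine functions, one for each vertex. Their slopes lie in $Q_A\cup\{0\}$. We have $\phi(0)=c(y)$, and $\phi(t)=c^A(y)$ for large $t$.

Let $q_1>\dots>q_N$ be the positive slopes of $\phi$ on $[0,\infty)$, with slope $q_l$ on $(t_{l-1},t_l)$ and $t_0=0$. Fix $t$ in this interval and any optimal dispatch at $t$. Its bid cost is an affine function of the markup that lies above $\phi$ and touches it at $t$. Hence $A$ produces $q_l$, and earns at least $tq_l$ by (\ref{eq:profit}). Thus $t_lq_l\le\Pi_A$, and summation by parts gives
\begin{equation}
V_A=\sum_{l=1}^Nt_l(q_l-q_{l+1})\le h(\{q_1,\dots,q_N\})\,\Pi_A ,
\label{eq:slopes}
\end{equation}
where $q_{N+1}=0$. Monotonicity of $h$ completes the proof. Note that the argument applies to any polytope of feasible dispatches.

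\subsection{Proof of Theorem 1}
Scale the capacities to $1$, and write $y=m+\theta$ with $m$ an integer and $0<\theta\le1$. At every vertex, $m$ generators produce $1$, another produces $\theta$, and the rest are idle.

\emph{First inequality.} Fix the bids, let $\tilde c$ be the least bid cost, and let $A'=\{i\in A\mid\tilde a_i<p\}$. By (\ref{eq:price}), at most $m$ generators have an average bid below $p$, so at most $m-|A'|$ of them lie outside $A$. An optimal vertex dispatch without $A$ therefore fully loads at least $|A'|$ generators that each cost at least $p$. Replacing $|A'|$ of them by the members of $A'$ shows
\[
\sum\nolimits_{i\in A}(p-\tilde a_i)^+\le c^A(y)-\tilde c .
\]
The rest of the coalition's profit is
\[
\sum_{i\in A}\big(\tilde f_i(\tilde g_i)-f_i(\tilde g_i)\big)=\tilde c-\sum_jf_j(\tilde g_j)\le\tilde c-c(y).
\]
Adding the two bounds gives $\Pi_A\le V_A$.

\emph{Second inequality.} The set $Q_A$ is contained in $\{j-1+\theta,\ j\mid1\le j\le k\}$. Hence
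\begin{align*}
h(Q_A)&\le\sum_{j=1}^k\Big(\frac{\theta}{j-1+\theta}+\frac{1-\theta}{j}\Big)\\
&\le1+\theta H_{k-1}+(1-\theta)H_k\le1+H_k ,
\end{align*}
and Lemma 1 applies.

\emph{Sharpness.} Let $y=k+\theta$ with $\theta<1$, and set all start up costs to zero. The $k$ members have zero cost. There are $k+1$ rivals, with increasing variable costs $w_0=1/k$ and $w_j=1/(k-j+\theta)$ for $1\le j\le k$.

The price never exceeds $w_k$. By Fact 1, the coalition earns $p$ times its output. This output is at most $k$ if $p\le w_0$, and at most $k-j+\theta$ if $w_{j-1}<p\le w_j$. So $\Pi_A\le1$. Truthful bids give $p=w_0$ and $P_A=1$, whence $M(A)=0$. Finally,
\[
V_A=1+\frac{1-\theta}{k}+\sum_{j=1}^{k-1}\frac1{j+\theta}\longrightarrow1+H_k\quad(\theta\to0).
\]

\subsection{Proof of Theorem 2: Upper Bounds}
Without start up costs, the slope of $\phi$ changes only where $v_i+t$ equals a rival's variable cost. Then $N\le n-1$ in (\ref{eq:slopes}), which gives the upper bound in part 3.

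For the general case, put $D=d-1$. List the capacities as $\gamma_0=G_i,\gamma_1,\dots,\gamma_D$, adding unused values if necessary. Let $n_\tau$ be one plus the number of rivals with capacity $\gamma_\tau$, so that $\sum_{\tau=1}^Dn_\tau\le2n$.

Let $q_1>\dots>q_N$ be the elements of $Q_{\{i\}}$ below $G_i$, and put $U=\{q_l-q_N\mid l<N\}$. Comparing the terms of (\ref{eq:h}) gives
\begin{equation}
h(Q_{\{i\}})\le2+h(U),
\label{eq:shift}
\end{equation}
so we may assume $U\ne\emptyset$. At a vertex with $g_i=q_l$, every rival is idle or fully loaded. Each element of $U$ therefore lies in $(0,\gamma_0)$ and equals $\sum_{\tau=0}^Dw_\tau\gamma_\tau$ for some integers $|w_\tau|\le n_\tau$.

Put $\mu=\lceil\ln n\rceil$, with $n$ large. Let $b_1=\max U$, and let $b_{j+1}$ be the largest element of $U$ not exceeding $b_j/\mu$, for as long as one exists. Suppose that this yields $J$ numbers. Consider the terms of $h(U)$ belonging to the elements in $(b_j/\mu,b_j]$. The last is at most $1$. The others sum to at most $\ln\mu$, because $1-z\le\ln(1/z)$. Thus
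\begin{equation}
h(U)\le J(1+\ln\mu).
\label{eq:groups}
\end{equation}

Choose $\kappa_2,\dots,\kappa_J$ independently and uniformly from $\{0,\dots,\mu-1\}$, and let $Z=\sum_{j\ge2}\kappa_jb_j$. Since $(\mu-1)\sum_{l>j}b_l<b_j$ for every $j$, the value $Z$ determines all the $\kappa_j$, and $0\le Z<\gamma_0$.

Expanding each $b_j$ in the capacities gives $Z=\sum_{\tau=0}^DZ_\tau\gamma_\tau$, where the $Z_\tau$ are integer random variables with
\[
\operatorname{Var}Z_\tau+\tfrac1{12}\le\tfrac1{12}J\mu^2n_\tau^2 .
\]
An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$. (Add independent uniform noise on $[0,1]$ and compare with a Gaussian.) So $Z_\tau$ has entropy at most $\ln(2\mu n_\tau\sqrt J)$.

The vector $(Z_1,\dots,Z_D)$ determines $Z$ modulo $\gamma_0$, and hence determines $Z$. Subadditivity of entropy and concavity of the logarithm give
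\[
(J-1)\ln\mu\le D\ln\big(4\mu n\sqrt J/D\big).
\]
Write $J=\xi D$ and use $\ln\xi\le\xi$ to get $\xi(\ln\mu-\frac12)\le\ln(4\mu^2n/\sqrt D)$. By Lemma 1, (\ref{eq:shift}) and (\ref{eq:groups}),
\[
R(n,d)\le2+D\cdot\frac{\ln\mu+1}{\ln\mu-\frac12}\cdot\ln\frac{4\mu^2n}{\sqrt D}.
\]
Since $\ln(n/\sqrt d)\ge\frac12\ln n$, this is the upper bound in (\ref{eq:main}), uniformly in $d$.

\subsection{Proof of Theorem 2: Lower Bounds}
From now on, the strategic generator has index $0$.

We start with a pool without start up costs. Let $r=\lfloor(n-1)/(d-1)\rfloor$, and take $r$ rivals of each capacity $\eta,\eta^2,\dots,\eta^{d-1}$, for a small $\eta>0$. Number them by nonincreasing capacity, put $q_l=\sum_{j\ge l}G_j$, and set $v_l=1/q_l$. Let $y=q_1<1$, $G_0=1$ and $v_0=0$. Then $P_0=0$.

For any bid, let $l\ge1$ be the first index with $p\le v_l$; it exists because the rivals can serve the load. The earlier rivals are fully loaded, so generator $0$ earns at most $v_lq_l=1$. On the other hand, as $\eta\to0$,
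\[
V_0=\sum\nolimits_{l\ge1}G_l/q_l\longrightarrow(d-1)H_r\ge(d-1)\ln(n/d).
\]
Taking $d=n$ completes part 3. This also proves the lower bound in (\ref{eq:main}) for $d<(\ln n)^7$. The remaining range and part 2 follow by combining the next two lemmas.

Call a set $X$ a \emph{system} if it consists of all integer points of a box $0\le x_\tau\le r_\tau$ ($\tau=1,\dots,D$, with integers $r_\tau\ge1$) that satisfy finitely many linear equations, one of which is $\sum_\tau x_\tau=F$ with $F\ge1$.

\head{Lemma 2} Let $X=\{x^0,\dots,x^N\}$ be a system and let $\rho>0$. Suppose that linear forms $q,W$ satisfy $W(x^0)=0$, $0=q(x^0)<\dots<q(x^N)$, and
\begin{equation}
W(x^l)-W(x^{l-1})\le\rho\Big(1-\frac{q(x^{l-1})}{q(x^l)}\Big),\quad1\le l\le N.
\label{eq:step}
\end{equation}
Then for every $0<\epsilon\le\frac12$ there is a pool with $1+\sum_\tau r_\tau$ generators and at most $D+1$ distinct capacities, all in $[1-\epsilon,1+\epsilon]$, such that
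\[
P_0=0,\qquad\Pi_0\le\rho,\qquad V_0\ge W(x^N)-1 .
\]

\head{Proof} We first merge the equations in the standard way (cf.\ \cite{Bradley}). Write them as $E_k\cdot x=F_k$ for $k=0,1,\dots$, where $k=0$ is the equation $\sum_\tau x_\tau=F$. Put
\[
\omega=\sum\nolimits_k\lambda^kE_k,\quad y=\sum\nolimits_k\lambda^kF_k,\quad u(x)=\omega\cdot x-y .
\]
Then $u=0$ on $X$. At every other integer point of the box, $u(x)$ is a nonzero polynomial in $\lambda$. Fix $\lambda>0$ so small that $y>0$, all $|\omega_\tau-1|\le\epsilon/4$, and none of these polynomials vanishes. Let $\eta>0$ be the least of their absolute values.

Let $q_\tau,W_\tau$ be the coefficients of $q,W$; the maxima below are over the box. Choose $\Gamma$ so large that $\Gamma\eta>2\max|W|$ and
\[
0<s_\tau\coloneqq\Gamma\omega_\tau-W_\tau\le3\Gamma/2\quad\text{for all }\tau .
\]
Generator $0$ has $G_0=1+\epsilon$, $s_0=0$ and $v_0=8\Gamma/\epsilon$. Next choose $\zeta>0$ with $\zeta\max|q|\le\min\{\eta/4,\epsilon/4,1/v_0\}$.

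The load is $y$. For each $\tau$ there are $r_\tau$ rivals with start up cost $s_\tau$, zero variable cost, and capacity $\omega_\tau-\zeta q_\tau\in[1-\epsilon/2,1+\epsilon/2]$. Running $x_\tau$ rivals of each type leaves a shortfall of $(\zeta q(x)-u(x))^+$. If generator $0$ bids $\tilde v$ and supplies this shortfall, the bid cost is
\begin{equation}
\Gamma y+\Gamma u(x)-W(x)+\tilde v\,\big(\zeta q(x)-u(x)\big)^+ .
\label{eq:cost}
\end{equation}
For $x\notin X$ and $\tilde v\ge2\Gamma$, this is at least $\Gamma y+\Gamma|u(x)|/2-W(x)>\Gamma y$. Here, when $u(x)<0$, we use that the shortfall is at least $\frac34|u(x)|$.

The point $x^0$ costs $\Gamma y$ and is the only point of $X$ without a shortfall. Hence $c^{\{0\}}(y)=\Gamma y$, and the point $x^N$ shows that $V_0\ge W(x^N)-1$. The rivals can serve the load and have average costs at most $2\Gamma$, so $p\le2\Gamma<v_0$ for every bid. In particular, $P_0=0$.

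It remains to bound the profit from a bid $\tilde v$. Let $z$ be the resulting output of generator $0$.

\emph{Case 1: $\tilde v\ge2\Gamma$.} The profit is at most $\tilde vz$. In an optimal dispatch, $z$ is the shortfall of the running rivals. By (\ref{eq:cost}), their counts form some $x^l\in X$, so $z=\zeta q(x^l)$. If $l=0$, the profit is zero. Otherwise $x^{l-1}$ is also feasible, and optimality gives
\[
\tilde v\zeta\big(q(x^l)-q(x^{l-1})\big)\le W(x^l)-W(x^{l-1}).
\]
By (\ref{eq:step}), $\tilde vz\le\rho$.

\emph{Case 2: $p\le\tilde v<2\Gamma$.} The profit is $(\tilde v-v_0)z\le0$.

\emph{Case 3: $\tilde v<p$.} The generators with average bids below $p$ have total capacity less than $y$. So some rival $j$ with $s_j\ge pG_j$ is running. Moving all its output to generator $0$ would strictly lower the bid cost, so this move must be infeasible. Hence $z>G_0-G_j\ge\epsilon/2$. If $\tilde v<0$, moving any part of that output lowers the cost, so $z=G_0$. In either case $\tilde v(G_0-z)\ge0$, and the profit is
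\[
pG_0-\tilde v(G_0-z)-v_0z\le3\Gamma-4\Gamma<0 .
\]
Thus $\Pi_0\le\rho$.

\head{Lemma 3} For large $n$ and $(\ln n)^7\le d\le n$, the hypotheses of Lemma 2 can be met with $D<d$, $\sum_\tau r_\tau<n$, $\rho=1+1/\ln n$, and, uniformly in $d$,
\[
W(x^N)\ge(1-o(1))\,d\ln(n/\sqrt d).
\]

\head{Proof} We build many blocks of variables that share one list of patterns. Put $\delta=1/\ln n$, and define integers $m,B,r$ by
\[
2^m\le\delta^4d<2^{m+1},\quad B=\Big\lfloor\frac{(1-\delta)d}{2^m}\Big\rfloor,\quad r=\Big\lfloor\frac nd\Big\rfloor .
\]
Then $2^m\to\infty$, $B\le2\delta^{-4}$ and $B2^m=(1-O(\delta))d$. Below, $\alpha,\beta,U$ denote subsets of $\{1,\dots,m\}$, with $\alpha\ne\emptyset$.

\emph{Step 1: Patterns.} Put $Y_\alpha=r2^{|\alpha|-1}\le n$ and
\[
\mathcal N_\alpha=\big\{\min\{Y_\alpha,\lfloor(1+\delta)^l\rfloor\}\ \big|\ l=0,1,\dots\big\}.
\]
This set contains $1$ and has $O(\delta^{-2})$ elements. It meets $[j,(1+\delta)j]$ for every integer $1\le j\le Y_\alpha$. By (\ref{eq:h}), $h(\mathcal N_\alpha)\ge H_{Y_\alpha}/(1+\delta)$. The average of $|\alpha|$ is at least $m/2$, so
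\begin{equation}
S\coloneqq\sum\nolimits_\alpha h(\mathcal N_\alpha)\ge\frac{2^m-1}{1+\delta}\ln\big(r2^{m/2-1}\big).
\label{eq:S}
\end{equation}

For each $\nu\in\mathcal N_\alpha$, choose a function $\varphi$ from the subsets of $\alpha$ to $\{0,\dots,r\}$ that vanishes on subsets of odd size and has sum $\nu$. This is possible because $\alpha$ has $2^{|\alpha|-1}$ subsets of even size. Define the pattern $T_{\alpha,\nu}(U)=\varphi(U\cap\alpha)$. With the Fourier transform $\widehat T(\beta)=\sum_U(-1)^{|U\cap\beta|}T(U)$, we have
\begin{equation}
\widehat T_{\alpha,\nu}(\alpha)=2^{m-|\alpha|}\nu,\qquad
\widehat T_{\alpha,\nu}(\beta)=0\ \text{ if }\beta\not\subseteq\alpha .
\label{eq:fourier}
\end{equation}
For the second identity, pair the sets $U$ that differ only in a fixed element of $\beta\setminus\alpha$.

\emph{Step 2: The system.} Block $b\in\{0,\dots,B-1\}$ has variables $x_b(U)\in\{0,\dots,r\}$. We add binary variables $e_*$, $e_b$, $e_{\alpha,\nu}$ and $\sigma_{b,k}$, where $0\le k\le\lfloor\log_2n\rfloor$. The equations are
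\begin{align*}
&e_*+\sum\nolimits_be_b=1,\qquad e_*+\sum\nolimits_{\alpha,\nu}e_{\alpha,\nu}=1,\\
&\sum\nolimits_Ux_b(U)+\sum\nolimits_k2^k\sigma_{b,k}=n\,e_b\quad\text{for all }b,\\
&\sum\nolimits_bx_b(U)=\sum\nolimits_{\alpha,\nu}T_{\alpha,\nu}(U)\,e_{\alpha,\nu}\quad\text{for all }U.
\end{align*}
There is exactly one solution with $e_*=1$, in which all other variables vanish; call it $x^0$. Every other solution selects one block $b$ and one pair $(\alpha,\nu)$. It has $x_b=T_{\alpha,\nu}$, all other blocks vanish, and the bits $\sigma$ are uniquely determined. Every triple $(b,\alpha,\nu)$ occurs, since $r2^m\le n$.

In every solution, the variables sum to at most $F\coloneqq r2^m+\lfloor\log_2n\rfloor+3$. We add one last variable in $\{0,\dots,F\}$ and require the total to equal $F$. This gives a system $X$ whose points correspond one-to-one to these solutions.

There are $O(B\delta^{-1}+2^m\delta^{-2})=O(\delta^2d)$ binary variables, because $d\ge\delta^{-7}$. Also $F=O(\delta^4n)$. Hence, for large $n$,
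\begin{align*}
D&\le(1-\delta)d+O(\delta^2d)<d,\\
\sum\nolimits_\tau r_\tau&\le(1-\delta)n+O(\delta^2n)<n .
\end{align*}

\emph{Step 3: The linear forms.} Put $[\beta]=\sum_{j\in\beta}2^{j-1}$, and list the solutions other than $x^0$ as $x^1,\dots,x^N$ in lexicographic order of $(b,[\alpha],\nu)$. Define
\[
q(x)=\sum\nolimits_b\sum\nolimits_\beta K^{b2^m+[\beta]}\,\widehat x_b(\beta).
\]
Then $q(x^0)=0$. A proper subset $\beta$ of $\alpha$ has $[\beta]<[\alpha]$. By (\ref{eq:fourier}), as $K\to\infty$ with all else fixed, the solution $x^l$ indexed by $(b,\alpha,\nu)$ satisfies
\[
q(x^l)=K^{b2^m+[\alpha]}\,2^{m-|\alpha|}\,\nu\,\big(1+O(1/K)\big).
\]
Let $\nu^-$ be the predecessor of $\nu$ in $\mathcal N_\alpha\cup\{0\}$. For large $K$, the values $q(x^l)$ are strictly increasing, and
\begin{equation}
1-\frac{q(x^{l-1})}{q(x^l)}\longrightarrow1-\frac{\nu^-}{\nu}>0\quad(K\to\infty).
\label{eq:limit}
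\end{equation}

Give each pair $(\alpha,\nu)$ the weight $1-\nu^-/\nu$. These weights sum to $S$. Let $w_{\alpha,\nu}$ be their partial sum up to and including $(\alpha,\nu)$, in lexicographic order of $([\alpha],\nu)$, and define
\[
W(x)=\sum\nolimits_bbS\,e_b+\sum\nolimits_{\alpha,\nu}w_{\alpha,\nu}\,e_{\alpha,\nu}.
\]
Then $W(x^0)=0$ and $W(x^l)-W(x^{l-1})=1-\nu^-/\nu$, including at the steps where the block changes. By (\ref{eq:limit}), condition (\ref{eq:step}) holds with $\rho=1+\delta$ once $K$ is large.

Finally, $W(x^N)=BS$ and $r2^{m/2-1}\ge\delta^2n/(6\sqrt d)$. Since $\ln(6/\delta^2)=o(\ln n)$ and $\ln(n/\sqrt d)\ge\frac12\ln n$, (\ref{eq:S}) gives the claimed bound.

\subsection{Proof of Theorem 3}
Line flows are affine in $\mathbf g$. The feasible set is therefore a polytope with $2n+2L$ inequalities, and it has at most $4^{n+L}$ vertices. Lemma 1 gives the upper bound.

For the example, let $L=n-2$, $0<\epsilon<1$ and $\epsilon_j=\epsilon^{2^{j-1}}$. The network is a chain of triangles on buses $0,\dots,L$ and $1',\dots,L'$. Triangle $j$ has lines $(j-1,j)$, $(j-1,j')$ and $(j',j)$, with reactances $1-\epsilon_j$, $\epsilon_j$ and $1$. Only $(j',j)$ is limited, to $(1-\epsilon_j)/2$.

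All capacities are $2$ and all true variable costs are $0$. Generator $j\in\{1,\dots,L\}$ sits at bus $j'$ and has start up cost $2^{j-1}$. Bus $L$ holds the only load, of size $1$. It also holds generator $0$, with $s_0=0$, and a backup generator with start up cost $2^L$.

Put $w_j=g_1+\dots+g_j$ and $w_0=0$. The flow on $(j',j)$ is $((1-\epsilon_j)w_{j-1}+g_j)/2\ge0$, so its limit is equivalent to
\[
1-w_j\ge\epsilon_j(1-w_{j-1}).
\]
Each integer $0\le l<2^L$ is the start up cost of exactly one subset of the generators $1,\dots,L$. The least demand that this subset can leave unserved is the product of its $\epsilon_j$, which is $\epsilon^l>0$. Without generator $0$ the backup is thus needed, and $V_0=2^L$.

In the pricing program, generator $0$ is never at capacity. By complementary slackness, its price is at most its bid $\tilde v$. Its profit at output $z$ is therefore $\tilde vz$, and $P_0=0$.

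If this profit is positive, then the backup is off and $z=\epsilon^l$, where $l$ is the start up cost incurred. For one more unit of cost, the operator could use the subset $l+1$, or the backup alone if $l=2^L-1$. Either choice cuts the output of generator $0$ to at most $\epsilon z$. Optimality gives $\tilde vz(1-\epsilon)\le1$, so $\Pi_0\le1/(1-\epsilon)$. A bid just below $1$ wins the whole load, so $\Pi_0\ge1$. Hence $V_0/\Pi_0\to2^{n-2}$ as $\epsilon\to0$.

\end{document}
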